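# The Best Count-Based Exploration Bonus for Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A count-based exploration bonus raises the estimated reward of a state-action pair by an amount that depends only on how often the pair has been tried. We ask which function of the count gives the smallest regret in SCAL⁺ [1], over weakly communicating MDPs with $S$ states, $A$ actions and optimal bias span at most $c$. For $S\ge\ln c$ and a polynomially large horizon $T$, the best worst-case expected regret is $\Theta(\sqrt{c\ln c\cdot S\ln S\cdot AT})$. It is attained by an explicit bonus that estimates no variance, and it removes the logarithms of $T$ and $A$ from the leading term of the best published bounds. The matching lower bound covers every non-increasing bonus, however it is tuned to $S$, $A$, $c$ and $T$. We also determine, up to constants, the trade-off between the regret at span $c$ and at span $1$, and we show that no rescaling of the usual $1/\sqrt n$ and $1/n$ bonuses is optimal.

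## 1 Introduction

A simple way to make a reinforcement learning (RL) agent explore is to let it plan in its estimated Markov decision process (MDP) after adding $b(n)$ to the reward of each pair tried $n$ times. Such a *count-based* bonus leaves the planner untouched, which explains its use both in tabular RL [4] and with neural networks [5]. Qian et al. [1] brought the approach to the average reward criterion. Their algorithm SCAL⁺ takes a bound $c$ on the span of the optimal bias, uses $b(n)\approx c/\sqrt n$, and has regret $\widetilde O(c\sqrt{\Gamma SAT})$, where $\Gamma$ is the number of possible next states. The lower bound $\Omega(\sqrt{cSAT})$ [3] has since been matched up to factors logarithmic in $T$ [6, 7, 8], by algorithms that estimate the variance of the next-state value. In finite-horizon problems, Lee and Oh [9] showed that a bonus proportional to $1/n$ is also optimal up to logarithms.

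Each of these works chooses a form of optimism and then bounds its regret. In this paper the bonus is the unknown: *what is the best function $b$, and what regret does it achieve?* The answer is

$$\Lambda:=\sqrt{c\ln c\cdot S\ln S\cdot AT}.$$

In the regime of Asm. 2 below, we prove the following.

| Bonus in SCAL⁺ | Worst-case expected regret |
|---|---|
| $B/\sqrt{n+1}$, any $B$ | $\Omega(c\sqrt{S\ln S\cdot AT})$ |
| $B/(n+1)$, any $B$ | $\Omega(\sqrt{c\min\{S,\ln T\}\cdot S\ln S\cdot AT})$ |
| any non-increasing $b$ | $\Omega(\Lambda)$ |
| the bonus of Eq. 3 with $\rho=1$ | $O(\Lambda)$ |

The leading term $\Lambda$ grows exactly as $\sqrt T$, unlike those of [6, 7, 8], and our lower-order term matches that of [8] up to logarithms. The optimal bonus follows $1/n$ only above a threshold count and is flatter below it.

The two logarithms in $\Lambda$ have different causes. An agent can travel through $\Omega(S)$ copies of a problem and remain forever in one where it was unlucky, which costs $\ln S$. The factor $\ln c$ arises because a count does not reveal the variance of a transition. The bonus must protect against every variance between $c$ and $c^2$, and this forces it to dominate a multiple of $1/n$ over $\Omega(\ln c)$ doublings of the count. We then build an MDP in which the agent pays for each doubling separately, by taking costly shortcuts to collect its bonuses sooner.

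That MDP has a constant optimal bias, so the lower bound also limits adaptivity. Qian et al. noted that SCAL⁺ may suffer when $c$ is loose, and asked whether a bonus can work without knowing the span. We show that regret $\rho\Lambda$ at span $c$ forces regret $\Omega(\Lambda/\rho)$ at span $1$, and that this trade-off is attained for all $1\le\rho\le\sqrt c$. Variance-based bonuses escape it [8]. App. A discusses related work and the origin of our tools.

## 2 Preliminaries

Let $M$ be a weakly communicating MDP with $S\ge3$ states and at most $A$ actions in each state. Playing $(s,a)$ yields a reward in $[0,1]$ with mean $r(s,a)$, and a next state drawn from a distribution $p(s,a)$ supported on at most $\Gamma$ states. For a distribution $p$ and a vector $v$, we write $pv$ for the mean of $v$ and $\mathbb V_p(v)$ for its variance. Let $sp(v):=\max v-\min v$. The optimal gain and bias satisfy

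$$h^*(s)+g^*=\max_a\{r(s,a)+p(s,a)h^*\}.\tag{1}$$

We generate outcomes by giving each pair an independent stack of i.i.d. samples, read in order. The symbols $O,\Omega,\Theta,\asymp$ hide numerical constants only, and $\widetilde O$ also hides logarithms.

**Learning Problem.** The agent knows the states, the available actions and the horizon $T$. Its regret is $\Delta(T):=\sum_{t=1}^T(g^*-r_t)$. We keep the prior knowledge used in [1, 2].

**Assumption 1.** *The agent is given $c\ge3$ such that $H:=\max\{1,sp(h^*)\}\le c$.*

## 3 SCAL⁺(b): SCAL⁺ with an arbitrary count-based bonus

**Definition 1.** *A count-based bonus is a non-increasing function $b:\{0,1,\dots\}\to[0,\infty)$. It may depend arbitrarily on $S,A,c,T$.*

### 3.1 The Algorithm

Let $N_k(s,a)$ and $N_k(s,a,s')$ be the counts at the start $t_k$ of episode $k$, and write $n^+:=\max\{1,n\}$. Let $\overline r_k$ and $\overline p_k$ be the empirical rewards and transitions, with $\overline r_k=1$ for untried pairs. As in [1], one fictitious transition is added towards a fixed state $\overline s$:

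$$\widehat p_k(s'|s,a):=\frac{N_k(s,a,s')+\mathbb 1(s'=\overline s)}{N_k(s,a)+1},\qquad \widehat L_kv(s):=\max_a\{\overline r_k(s,a)+b(N_k(s,a))+\widehat p_k(s,a)v\}.$$

> **Input:** $c$ and a count-based bonus $b$.
> **For** episodes $k=1,2,\dots$ **do**
> 1. Find $(g_k,h_k)$ such that $h_k+g_k=\min\{\widehat L_kh_k,\ c+\min_s\widehat L_kh_k(s)\}$.
> 2. Set $Q_k(s,a):=\overline r_k(s,a)+b(N_k(s,a))+\widehat p_k(s,a)h_k$. Let $\pi_k$ be greedy for $Q_k$, with a fixed rule for ties.
> 3. Follow $\pi_k$ until the next pair to be played has already been played $N_k^+(s,a)$ times in this episode.

Figure 1: SCAL⁺(b).

The operator in step 1 is a span contraction, so a solution exists and ScOpt converges to it [1, 2]. We simplify [1] in three ways. Planning is exact, the formula for $\widehat p_k$ is also used at count zero, and the agent is greedy even at states where the truncation is active.

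**Proposition 1.** *In every episode:*

1. *$sp(h_k)\le c$, and $h_k(s)+g_k\le Q_k(s,\pi_k(s))$ with equality unless $h_k(s)=\max h_k$.*
2. *(Dominance [1, 2].) If $sp(v)\le c$ and $\widehat L_kv\ge v+g$, then $g_k\ge g$.*
3. *If $\overline s$ has not been visited, then $h_k(\overline s)=\max h_k$.*

The proof is in App. B. By step 3 there are at most $E_T:=1+SA(1+\log_2T)$ episodes, and

$$\text{the $i$-th play of a pair takes place in an episode with }N_k^+\ge i/2.\tag{2}$$

### 3.2 A Nearly Optimistic Exploration Bonus

Fix $\rho\in[1,\sqrt c]$. Set $\varepsilon:=\rho\Lambda/T$ and $n_*:=\ln S/\varepsilon^2$, and define

$$b_\rho(n):=8c\varepsilon\min\left\{\Big(\frac{n_*}{n^+}\Big)^{2/3},\ \frac{n_*}{n^+}\right\}+\frac c{n+1}.\tag{3}$$

The bonus of [1] guarantees $\widehat L_kh^*\ge h^*+g^*$ with high probability. Ours is too small for that, but the gain $g_k$ still cannot fall far below $g^*$.

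**Lemma 1.** *With the bonus $b_\rho$, $\ \mathbb E[(g^*-\min_kg_k)_+]\le3\varepsilon H/c$.*

*Proof sketch (see App. C.1).* We apply dominance to a slightly convex function of $h^*$. Convexity gives each optimal pair a surplus proportional to the variance of its outcome, and this surplus absorbs the part of the estimation error that depends on the variance. We obtain a tail bound for each curvature and integrate it, which avoids any logarithm of $T$.

### 3.3 Regret Analysis of SCAL⁺(b)

**Theorem 1.** *Under Asm. 1, for all $T\ge1$ and $\rho\in[1,\sqrt c]$, SCAL⁺$(b_\rho)$ satisfies*

$$\mathbb E\,\Delta(T)=O\left(\Big(\frac1\rho+\frac{\rho H}c\Big)\Lambda+c\,\Gamma SA\ln^2(SAT)\right).$$

The choice $\rho=1$ gives the leading term $\Lambda$. With $\rho=\sqrt c$, the leading term is $H\sqrt{\ln c\cdot S\ln S\cdot AT}$, which barely depends on $c$. Taking $c=\sqrt{T/(S^3A)}$, as in [8], then gives regret $\widetilde O(H\sqrt{SAT})$ for $T\ge9H^2S^3A$, with no prior knowledge of the span.

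The proof uses a decomposition valid for every bonus, proved in App. C.2. Write $k_t$ for the episode containing $t$, and $N_t:=N_{k_t}(s_t,a_t)$.

**Lemma 2.** *For any count-based bonus $b$,*

$$\mathbb E\,\Delta(T)\le2T\,\mathbb E[(g^*-\min_kg_k)_+]+2\,\mathbb E\sum_{t=1}^Tb(N_t)+O\big(\sqrt{HSAT}+c\,\Gamma SA\ln^2(SAT)\big).$$

*Proof of Thm. 1.* By Lem. 1, the first term is at most $6\rho\Lambda H/c$. Let $f(x):=\min\{(n_*/x)^{2/3},n_*/x\}$. Then $f(i/2)\le2f(i)$ and

$$\sum_{i\le N}f(i)\le\int_0^Nf\le n_*\big(3+\ln(1+N/n_*)\big).$$

By (2) and the concavity of the logarithm,

$$\sum_tb_\rho(N_t)\le16\,SAc\varepsilon n_*\Big(3+\ln\Big(1+\frac T{SAn_*}\Big)\Big)+O(cSA\ln(SAT)).$$

Here $T/(SAn_*)=\rho^2c\ln c\le c^3$ and $SAc\varepsilon n_*\ln c=\Lambda/\rho$, so the first summand is $O(\Lambda/\rho)$. Finally, $\sqrt{HSAT}\le\sqrt{H/c}\,\Lambda\le(1/\rho+\rho H/c)\Lambda$. ∎

## 4 No count-based bonus does better

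Let $\mathcal R(b,H)$ be the supremum of the expected regret of SCAL⁺(b) over all initial states and all MDPs as in Sec. 2 with $sp(h^*)\le H$. The truncation level remains $c$. Throughout this section we work in the following regime, where $C_0$ is a sufficiently large numerical constant.

**Assumption 2.** *$c\ge C_0$, $\ S\ge\max\{C_0,\ln c\}$, $\ A\ge2$ and $T\ge(cSA)^5$.*

### 4.1 Three hard MDPs

Adding a constant to $b$ does not change the actions of the agent. We therefore set $T':=\lfloor T/4\rfloor$ and study

$$\beta(n):=b(n)-b(T').$$

The first MDP shows that the $1/n$ part of (3) is necessary.

**Lemma 3 (Trap).** *Let $\Lambda\le R\le\sqrt{cS}\,\Lambda$ and suppose that $\mathcal R(b,c)\le R$. There exist $\lambda\asymp cT\ln S/R$ and an even integer $n_0\asymp(T/R)^2\ln S$ such that*

$$\beta(n)\ge\lambda/n\qquad\text{for all }n_0\le n\le cn_0/320.$$

*Proof sketch (see App. D.1).* Given a count $n$ at which the bonus is too small, we chain $\Omega(S)$ copies of a lottery whose variance is matched to $n$. With constant probability, the optimal action of some copy looks bad after $n$ trials. Since this action is also the only way out of the copy, the agent stays there and plays suboptimally.

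The second MDP limits the bonus at each single count.

**Lemma 4 (Loop).** *Let $R>0$ satisfy $\mathcal R(b,1)\le R$, let $n\ge1$, and set $d:=8R\big(\frac1{SAn}+\frac1T\big)$. If $d\le1/S$, then $\beta(n)\le d+3c/T$.*

*Proof.* Arrange the states in a deterministic ring. Each state has $A-1$ forward actions with reward $1/2-d$, and one state also has a self-loop with reward $1/2$. Then $g^*=1/2$ and $sp(h^*)\le Sd\le1$.

The regret is $d$ times the number of forward steps, so there are at most $\min\{SAn,T\}/8$ of them. Each state is thus left at most $\lceil An/8\rceil\le(A-1)n$ times, and it always has a forward action with count at most $n$. Dominance with $v=0$ gives $g_k\ge1/2-d+b(n)$ for all $k$.

The self-loop is played at least $7T/8$ times. By (2), its last play takes place in an episode where its count is at least $7T/16\ge T'$. In that episode, Prop. 1.1 gives $g_k\le1/2+b(T')+3c/T$. ∎

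The third MDP makes the agent pay for many counts in a single run.

**Lemma 5 (Toll road).** *Let $\lambda>0$, let $J\in[1,S/4]$ be an integer, and let $n_0\ge\max\{S\lambda,32S2^J\}$ be an even integer with $5SA4^Jn_0\le T'$. Set $W_j:=(S-1-J)A4^jn_0/8$. Suppose that for $j=1,\dots,J$,*

$$\beta(2^jn_0)\ge\frac\lambda{2^jn_0}\qquad\text{and}\qquad\beta(W_j)+\frac c{W_j}<\frac\lambda{32\cdot4^jn_0}.\tag{4}$$

*Then $\mathcal R(b,1)\ge JSA\lambda/512$.*

*Proof sketch (see App. D.2).* A ring contains $\Omega(SA)$ harmless actions and $J$ gates. At each gate the agent can wait for free, or pay a toll and pass at once. Waiting is optimal. However, the agent maximizes reward plus bonus per unit of time, so it pays in order to reach the harmless actions sooner. Each gate collects $\Omega(SA\lambda)$ before the agent stops paying there.

### 4.2 Regret Lower Bound for SCAL⁺(b)

**Theorem 2.** *There is a numerical constant $\kappa>0$ such that, under Asm. 2, every count-based bonus $b$ and every $\rho\in[1,\sqrt c]$ satisfy*

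$$\mathcal R(b,c)\le\rho\Lambda\quad\Longrightarrow\quad\mathcal R(b,1)\ge\kappa\Lambda/\rho.$$

*Proof.* Lem. 3 with $R=\rho\Lambda$ provides $\lambda$ and $n_0$ with

$$\lambda\asymp\frac\Lambda{\rho SA\ln c},\qquad\frac\lambda{n_0}\asymp\frac{c\rho\Lambda}T,\qquad n_0\asymp\frac T{\rho^2SAc\ln c}.$$

Take $J:=\lfloor\frac14\ln c\rfloor$, so that $J\le S/4$ and $4^J\le\sqrt c$. These relations and Asm. 2 give the size conditions of Lem. 5. Lem. 3 gives the first inequality of (4).

If $\mathcal R(b,1)>\kappa'\Lambda/\rho$, for a small constant $\kappa'$ fixed below, we are done. Otherwise apply Lem. 4 with $R=\kappa'\Lambda/\rho$ and $n=W_j$. Since $S\ge\ln c$ and $W_j\le T$,

$$\frac R{SAW_j}=O\Big(\frac{\kappa'\lambda}{4^jn_0}\Big),\qquad\frac RT=O\Big(\frac{\kappa'\lambda}{cn_0}\Big),\qquad\frac c{W_j}+\frac{3c}T=O\Big(\frac c{4^jn_0}\Big).$$

Moreover, $c/\lambda\to0$ as $C_0\to\infty$. For small $\kappa'$ and large $C_0$, we obtain $d\le\lambda/n_0\le1/S$ and the second inequality of (4). Lem. 5 now gives $\mathcal R(b,1)\ge JSA\lambda/512=\Omega(\Lambda/\rho)$. ∎

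Under Asm. 2, the lower-order term of Thm. 1 is $O(\sqrt{SAT})=O(\Lambda/\rho)$. Since $\mathcal R(b,1)\le\mathcal R(b,c)$, the two theorems answer our question.

**Corollary 1.** *Under Asm. 2,*

$$\inf_b\mathcal R(b,c)=\Theta\big(\sqrt{c\ln c\cdot S\ln S\cdot AT}\big).$$

*Moreover, $\mathcal R(b_\rho,c)=O(\rho\Lambda)$ and $\mathcal R(b_\rho,1)=O(\Lambda/\rho)$, so the trade-off of Thm. 2 is attained up to constants for every $\rho\in[1,\sqrt c]$.*

The same lemmas explain why (3) has two regimes. The next result is proved in App. D.3.

**Corollary 2.** *Let Asm. 2 hold and let $b(n)=B(n+1)^{-\alpha}$, with $\alpha\in[1/2,1]$ and any $B\ge0$. Then*

$$\mathcal R(b,c)=\Omega\big(c^{1/(2\alpha)}\sqrt{S\ln S\cdot AT}\big).$$

*If $\alpha=1$, then also $\mathcal R(b,c)=\Omega\big(\sqrt{c\min\{S,\ln T\}\cdot S\ln S\cdot AT}\big)$.*

## 5 Conclusion

We found, up to numerical constants, the smallest regret that a count-based bonus can achieve in SCAL⁺, together with the cost of tuning the bonus for a large span when the true span is small. The results concern expected regret with a known horizon, and we did not optimize the constants or the exponent in Asm. 2. The lower bound is a statement about the algorithm of Fig. 1. It does not cover bonuses that change during the run or that use the counts of other pairs, and we do not know the best regret in those larger classes.

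## References

[1] J. Qian, R. Fruit, M. Pirotta, A. Lazaric. Exploration bonus for regret minimization in discrete and continuous average reward MDPs. NeurIPS, 2019.

[2] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. ICML, 2018.

[3] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.

[4] A. Strehl, M. Littman. An analysis of model-based interval estimation for Markov decision processes. JCSS, 2008.

[5] M. Bellemare et al. Unifying count-based exploration and intrinsic motivation. NeurIPS, 2016.

[6] Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.

[7] V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.

[8] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

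[9] H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.

[10] G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

[11] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[12] J. Z. Kolter, A. Ng. Near-Bayesian exploration in polynomial time. ICML, 2009.

[13] P. Ménard et al. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.

[14] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

[15] M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019.

[16] C. Dann, T. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021.

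[17] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.

[18] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[19] J. Hájek, A. Rényi. Generalization of an inequality of Kolmogorov. Acta Math. Acad. Sci. Hungar., 1955.

---

**Structure of the appendix.** App. A covers related work and App. B the planner. Apps. C and D complete the upper and lower bounds. The probabilistic facts (F1)–(F3) are stated in App. E.

## A Extended Related Work

The closest upper bound is that of Lee and Oh [9]. For $K$ episodes of length $H$, their $1/n$ bonus gives, with probability $1-\delta$, a leading term of order

$$H\sqrt{SAK\ln(HSA/\delta)\ln(1+KH/(SA))}.$$

The idea of giving up exact optimism, and of absorbing variances through a quadratic correction of the value function, is theirs. Lem. 1 carries it to the truncated average reward operator. Cor. 2 shows that in our setting a pure $1/n$ bonus must pay a product of two logarithms of this kind. Bonuses of order $1/n$ appeared earlier in Bayesian and reward-free exploration [12, 13].

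Peeling over counts and integrating the tail of the underestimation comes from the analysis of MOSS [11]. Zamir et al. [10] combine a MOSS-type bonus with variance estimates to remove all logarithms from the leading term in time-inhomogeneous episodic MDPs. They leave the time-homogeneous case for future work. In Lem. 2, the argument that moves $\Gamma$ to the lower-order term follows [14, 8].

Lower bounds for families of optimistic algorithms are known for gap-dependent regret [15, 16]. Ours concerns worst-case regret and does not assume optimism. The long sojourns in Lem. 3 are borrowed from the hard MDP of [3], and its change of measure goes back to [17]. We know of no earlier use of the construction in Lem. 5.

## B Planning under span constraint (proof of Prop. 1)

At a state where the truncation is active, $h_k(s)=\min h_k+c=\max h_k$. At every other state, including the minimizers of $h_k$, we have $h_k(s)+g_k=\widehat L_kh_k(s)$. This proves the first claim.

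For the second, let $s$ minimize $h_k-v$. If $s$ is truncated, then $sp(v)\le c$ implies that a minimizer of $h_k$ also minimizes $h_k-v$. So we may take $s$ untruncated. By monotonicity,

$$h_k(s)+g_k=\widehat L_kh_k(s)\ge\widehat L_kv(s)+h_k(s)-v(s)\ge h_k(s)+g.$$

For the third, $\widehat L_kh_k(\overline s)=1+b(0)+h_k(\overline s)$. Either $\overline s$ is truncated, or $g_k=1+b(0)$. In the latter case, the greedy action at a maximizer of $h_k$ satisfies $\widehat p_kh_k\ge\max h_k$. It gives positive probability to $\overline s$, so $\overline s$ is a maximizer. ∎

## C Upper bound: the analysis of SCAL⁺(b)

### C.1 Near-optimism (proof of Lem. 1)

Shift $h^*$ into $[0,H]$. Set $\eta_0:=\varepsilon/c$ and $\lambda_*:=c\varepsilon n_*$, so that $\eta_0\lambda_*=\ln S$. Fix $\xi>0$ such that $z:=6\xi\eta_0H\le1$, and define

$$\theta:=2\xi\eta_0,\qquad\phi(x):=x+\theta(H-x)^2,\qquad u:=\phi(h^*).$$

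On $[0,H]$ we have $1/3\le1-2\theta H\le\phi'\le1$. Hence $sp(u)\le H$ and $\mathbb V_p(u)\le\mathbb V_p(h^*)$ for every $p$.

**The surplus.** For each state $s$, fix an action attaining the maximum in (1), with mean reward $r$ and transition $p$. Let $v$ be the variance of its outcome "reward plus $u(s')$". Then $v\le c^2$ and $v\le\frac12+2\mathbb V_p(h^*)$. Expanding the quadratic $\phi$ at $h^*(s)$ gives

$$r+pu-u(s)\ge r+\phi'(h^*(s))(g^*-r)+\theta\,\mathbb V_p(h^*)\ge g^*-z+\xi\eta_0v.\tag{5}$$

Let $Y_n$ be the sum, over the first $n$ outcomes, of the mean minus the outcome. Its increments are bounded by $H+1\le2H$. Suppose that for every $s$ and every $n\ge1$,

$$Y_n\le8\lambda_*\min\{(n/n_*)^{1/3},1\}+\xi\eta_0vn.\tag{6}$$

The term $c/(n+1)$ of (3) compensates for the fictitious transition, so (5) and (6) give $\widehat L_ku\ge u+g^*-z$. This also holds at count zero, because $b_\rho(0)\ge c$. By dominance, $\min_kg_k\ge g^*-z$.

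**The probability of (6).** Fix $s$. For $n\ge n_*$, (F1) with $\eta=\xi\eta_0$ bounds the probability of a violation by $S^{-8\xi}$.

For $j\ge1$, consider the range $n_*8^{-j}\le n<n_*8^{1-j}$. If $\eta_04^j>2/(3H)$, the first term of (6) exceeds $2c^2\eta_04^jn\ge(H+1)n$, and no violation is possible. Otherwise, $\eta:=\eta_0(\xi+4^j/2)\le1/(2H)$. In this range the first term of (6) is at least $8\lambda_*2^{-j}$, while $\eta_04^jvn/2\le4\lambda_*2^{-j}$. A violation thus implies $Y_n\ge\eta vn+4\lambda_*2^{-j}$. By (F1), its probability is at most $S^{-2^{j+1}-4\xi2^{-j}}$.

A union bound over the states gives

$$\mathbb P\big(g^*-\min_kg_k>6\xi\eta_0H\big)\le\min\{1,S^{1-8\xi}\}+\sum_{j\ge1}S^{1-2^{j+1}-4\xi2^{-j}}.$$

For $z>1$ the left side is zero, since $g_k\ge0$ by dominance. The integral of the right side over $\xi>0$ is at most

$$\frac14+\frac14\sum_{j\ge1}2^j3^{1-2^{j+1}}<\frac12.$$

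Multiplying by $6\eta_0H$ proves the lemma. ∎

### C.2 Regret decomposition (proof of Lem. 2)

In this section $k=k_t$, and rewards and transitions are evaluated at $(s_t,a_t)$. Define

$$e_t:=Q_k-r-ph_k,\qquad X_t:=(g^*-g_k+e_t)_+,\qquad X:=\mathbb E\sum_tX_t.$$

Let $D_k$ be $h_k-h^*$, shifted into $[0,2c]$. Prop. 1.1 and (1) give

$$g^*-r\le X_t+ph_k-h_k(s_t),\qquad D_k(s_t)-pD_k\le X_t.$$

The second inequality implies $\mathbb V_p(D_k)\le p(D_k^2)-D_k(s_t)^2+4cX_t$. Taking expectations and telescoping within episodes,

$$\mathbb E\,\Delta(T)\le X+cE_T,\qquad\mathbb E\sum_t\mathbb V_p(D_k)\le4cX+4c^2E_T.\tag{7}$$

At most $SA$ steps have $N_t=0$, and for them $e_t\le b(0)+1+c$. For the other steps,

$$e_t\le b(N_t)+\frac c{N_t}+Z_t+(\overline p_k-p)D_k,\qquad Z_t:=\overline r_k-r+(\overline p_k-p)h^*.$$

**The term $Z_t$.** Fix a pair and $0<\eta\le1/(2H)$. Let $Y_n$ be the centered partial sums of its outcomes "reward plus $h^*(s')$", and let $v$ be their variance. At the plays of this pair,

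$$(Z_t)_+\le2\eta v+(Y_{N_t}-2\eta vN_t)_+/N_t.$$

By (2), at most $4m$ plays have $N_t\in[m,2m)$. Doob's $L^2$ inequality and (F1) give

$$\mathbb E\max_{m\le n<2m}(Y_n-2\eta vn)_+\le\min\big\{2\sqrt{2mv},\ \eta^{-1}e^{-\eta^2vm}\big\}.$$

Splitting at $\eta^2vm=1$ shows that the sum of these bounds over $m=1,2,4,\dots$ is $O(1/\eta)$.

It remains to sum the variances. For $h^*\in[0,H]$, (1) gives $h^*(s_t)-ph^*\ge-1$, and therefore

$$\mathbb V_p(h^*)\le p(h^{*2})-h^*(s_t)^2+2H\big(h^*(s_t)-ph^*+1\big).$$

Telescoping yields $\mathbb E\sum_tv(s_t,a_t)=O(HT+H^2)$. With $\eta:=\min\{\sqrt{SA/(HT)},1/(2H)\}$, we obtain

$$\mathbb E\sum_t(Z_t)_+=O(\sqrt{HSAT}+HSA).$$

**The term in $D_k$.** Let $\ell:=\ln(2S^2AT^2)$. By Bernstein's inequality, with probability at least $1-1/T$, every empirical transition probability based on $n\le T$ samples is within $\sqrt{2p(s')\ell/n}+\ell/n$ of $p(s')$. On this event, centering $D_k$ and applying Cauchy–Schwarz gives

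$$|(\overline p_k-p)D_k|\le\sqrt{\frac{2\Gamma\ell\,\mathbb V_p(D_k)}{N_t}}+\frac{2c\Gamma\ell}{N_t}\le\frac{\mathbb V_p(D_k)}{8c}+\frac{6c\Gamma\ell}{N_t}.$$

The complementary event contributes at most $2c$ to $X$.

**Gathering the terms.** By (2), $\sum_t1/N_t^+=O(SA\ell)$. Together with (7),

$$X\le T\,\mathbb E[(g^*-\min_kg_k)_+]+\mathbb E\sum_tb(N_t)+\frac X2+O(\sqrt{HSAT}+c\Gamma SA\ell^2).$$

Solving for $X$ and using (7) again proves the lemma. ∎

## D Lower bound: the hard MDPs

In the MDPs of Apps. D.1 and D.2, rewards are deterministic and $\overline s$ is never visited. Unused states, including $\overline s$, lead to the initial state with reward $1/2$. We only examine the agent during the first $T'$ steps. Set

$$\gamma_k:=g_k-\tfrac12-b(T'),\qquad\widetilde Q_k:=Q_k-\tfrac12-b(T').$$

By Prop. 1.3, a pair with count $N\ge1$ satisfies

$$0\le\beta(N)\le\widetilde Q_k-(r-\tfrac12)-\overline p_kh_k\le\beta(N)+c/N.\tag{8}$$

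For $N=0$, the lower bounds hold with any distribution in place of $\overline p_k$. When applying dominance we take $v(\overline s)=\max v$, so that the fictitious transition can only increase $\widehat L_kv$.

### D.1 The trap (proof of Lem. 3)

The numerical constants $C_1$, $K$ and $C_0$ are fixed below, in that order. Set

$$\delta:=KR/T,\qquad\iota:=40+\ln S/C_1,\qquad\lambda:=c\iota/(4\delta),$$

and choose an even integer $n_0\in[8\iota/\delta^2,10\iota/\delta^2]$. The range of $R$ and Asm. 2 give

$$\delta^2T\ge K^2cS\ln S,\qquad cS\delta\le K\sqrt{\ln c\ln S/(cS)}.$$

In particular, $cS\delta$ is as small as needed when $C_0$ is large.

Suppose that $\beta(n)<\lambda/n$ for an integer $n\in[n_0,cn_0/320]$. For large $K$ we have $n\le T'$. Put $\tau:=c/4$ and $q:=\iota/(n\delta^2)$, so that

$$8/\tau\le q\le1/8,\qquad\lambda/n=q\tau\delta.$$

**Step 1: the MDP.** There are $m:=\lfloor(S-1)/4\rfloor$ components, arranged in a cycle. Each has four states $x,y,+,-$, with rewards $\frac12,\frac12,1,0$ respectively.

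- From $+$ or $-$, the single action leads to $y$ with probability $1/\tau$ and stays otherwise.
- From $y$, the single action leads to each of $+$ and $-$ with probability $q$, and to $x$ otherwise.
- From $x$, the *safe* action leads to $y$.
- From $x$, the *risky* action leads to $+$ with probability $q(1+\delta)$ and to $-$ with probability $q$. With probability $1/n$ it *exits* to the state $y$ of the next component. Otherwise it leads to $y$.

The agent starts at $y$ in the first component. Equation (1) is solved by

$$g^*=\tfrac12+\gamma,\qquad h^*(y)=0,\qquad h^*(\pm)=\tau(\pm\tfrac12-\gamma),\qquad h^*(x)=G-\gamma,$$

where $\gamma,G>0$ solve

$$G=q\tau\big(\delta/2-(2+\delta)\gamma\big),\qquad(1-2q)G=(2-2q+2q\tau)\gamma.$$

Thus $sp(h^*)=\tau\le c$. The second equation gives $G\ge2q\tau\gamma$, and the first then gives $G\ge q\tau\delta/5$. The safe action falls short of the maximum in (1) by $G$. Hence

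$$\mathbb E\,\Delta(T)\ge G\cdot\mathbb E[\text{number of safe plays}]-c.\tag{9}$$

**Step 2: an unlucky component.** Call a component *$(\zeta,\nu)$-regular* if its stacks have both of the following properties.

- For all $N\ge\nu$, each of $+$ and $-$ has frequency in $q(1\pm\zeta)$ among the first $N$ draws at $y$.
- For all $j\ge\nu q/4$, the first $j$ sojourns at each of $+$ and $-$ have total length in $j\tau(1\pm\zeta)$.

By (F2), regularity fails with probability at most $20/(\nu q\zeta^2)$. We only use parameters with $\zeta\le1/20$ and $\nu q\zeta\ge4$. Once $y$ has count at least $\nu$ in a regular component, at least $\nu q/4$ sojourns have been completed at each of $+$ and $-$. Both states then have count at least $\nu q\tau/8\ge\nu$. Allowing for one unfinished sojourn,

$$\widehat\tau_\pm:=1/\overline p_k(y|\pm)\in\tau(1\pm3\zeta).\tag{10}$$

Call a component a *trap* if it is $(\delta,n)$-regular and its risky stack satisfies the following condition. The first $2n$ draws contain no exit, and for all $N\in[n,2n]$ the frequencies in the first $N$ draws obey

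$$|\overline p(+)-q|\le2q\delta,\qquad\overline p(-)\ge q(1+250\delta).\tag{11}$$

To bound the probability of this condition, modify the law of a risky draw. Remove the exit, give $-$ probability $q(1+251\delta)$, and adjust the probability of $y$. By (F2), the condition then has probability at least $1-8/\iota\ge1/2$. Bounding KL by $\chi^2$, the divergence of $2n$ modified draws from the true ones is $O(nq\delta^2+1)=O(\iota)$.

Regularity is independent of the risky stack and has probability at least $1/2$. By (F3), each component is a trap with probability $\pi\ge e^{-C_1\iota}$, for a numerical constant $C_1$. Our choice of $\iota$ gives $\pi=\Omega(1/S)$.

Let $\nu:=n/(8m)$. Define $\mathcal G_i$ as the event that component $i$ is a trap and the preceding components satisfy four conditions:

1. None is a trap.
2. All are $(1/20,\nu)$-regular.
3. None has an exit among its first $\nu$ risky draws.
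4. The positions of their first exits in their risky stacks sum to at most $8mn$.

If $(i-1)\pi\le1/8$, each condition fails with probability at most $1/8$. For the second, this uses that $S\delta$ is small, and for the fourth it is Markov's inequality. The events $\mathcal G_i$ are disjoint and the components are independent. So $\mathcal G:=\bigcup_{i\le m}\mathcal G_i$ satisfies

$$\mathbb P(\mathcal G)\ge\tfrac12\min\{m\pi,\tfrac18\}\ge\kappa_1$$

for a numerical constant $\kappa_1>0$ that does not depend on $K$.

**Step 3: the agent stays in the trap.** Work on $\mathcal G_i$. Consider an episode that starts while the agent is in component $i$ and the risky count there lies in $[n,2n]$. The count of $y$ is then at least $n$. We show that the safe action is strictly preferred.

First we show that $\gamma_k\ge-1/4$. On components $1,\dots,i$, take

$$v(x)=v(y)=0,\qquad v(+)=\tau/2,\qquad v(-)=-\tau/3,$$

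and take $v=\tau/2$ on all other states, which are unvisited. By regularity and (10), reward plus empirical drift of $v$ is at least $1/2$ at $y$, at least $1-\frac1{2\cdot0.85}$ at $+$, and at least $\frac1{3\cdot1.15}$ at $-$. It is at least $1/2$ for safe and untried actions. All these numbers exceed $1/4$, so dominance gives the claim.

Write $h:=h_k$, normalized by $h(y)=0$ in component $i$, and set

$$\omega:=\beta(n)+c/n\le2q\tau\delta\le1/8.$$

Prop. 1.1 and (8) give

$$h(\pm)\le\widehat\tau_\pm\big(\pm\tfrac12+\omega-\gamma_k\big).\tag{12}$$

In particular, $h(-)\le-\tau/10$. We claim that $h(+)+h(-)\le12\tau\delta$, and distinguish three cases.

- If $h(y)=\max h$, the sum is non-positive.
- If $\gamma_k\ge\omega$, then (10) and (12) bound the sum by $3\tau\delta$.
- Otherwise, Prop. 1.1 holds with equality at $y$. Also $h(x)\ge\min\{0,-\gamma_k\}\ge-\omega$, because either $x$ maximizes $h$ or $h(x)+\gamma_k\ge\widetilde Q_k(x,\text{safe})\ge0$. Applying (8) at $y$ gives $\overline p_k(+|y)h(+)+\overline p_k(-|y)h(-)\le2\omega$. Regularity and $|h(\pm)|\le c$ now yield $q(h(+)+h(-))\le2\omega+2q\delta c\le12q\tau\delta$.

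Combining the claim with (8) and (11),

$$\begin{aligned}\widetilde Q_k(x,\text{risky})&\le\omega+q\big(h(+)+h(-)\big)+2q\delta c+250q\delta\,h(-)\\&\le q\tau\delta\,(2+12+8-25)<0\le\widetilde Q_k(x,\text{safe}).\end{aligned}$$

An episode that starts with risky count below $n$ ends with that count below $2n$. So, up to time $T'$, the count in the trap never exceeds $2n$ and the agent never exits. On $\mathcal G$, the total number of risky plays up to time $T'$ is therefore at most $8mn+2n\le3Sn$.

**Step 4: the regret.** Whatever the agent does, the expected time until its next decision at a state $x$ is at most

$$1+3q\tau+\frac{1+2q\tau}{1-2q}\le6q\tau.$$

Let $V:=\lfloor\kappa_1T'/(12q\tau)\rfloor$. By Markov's inequality, at least $V$ decisions are made by time $T'$, except with probability $\kappa_1/2$. Since $Sn\,q\tau=Sc\iota/(4\delta^2)=O(T/K^2)$, we have $3Sn\le V/2$ for large $K$.

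With probability at least $\kappa_1/2$, there are thus at least $V/2$ safe plays. By (9),

$$\mathbb E\,\Delta(T)\ge\frac{q\tau\delta}5\cdot\frac{\kappa_1V}4-c=\Omega(\kappa_1^2KR)-c.$$

Since $R\ge c$, this exceeds $R$ for a large enough $K$, which contradicts $\mathcal R(b,c)\le R$. ∎

### D.2 The toll road (proof of Lem. 5)

Set $m:=S-1-J\ge S/2$ and, for $j=1,\dots,J$,

$$n_j:=2^jn_0,\qquad\tau_j:=2^jm,\qquad\theta_j:=\frac{m\lambda}{64n_j},\qquad G_j:=\frac\lambda{8\cdot2^jn_j}.$$

**Step 1: the MDP.** A ring consists of $m$ plain states followed by $J$ gates, and the agent starts at the first plain state. A plain state has $A$ identical actions, which move forward with reward $1/2$. Gate $j$ has two actions.

- *Pay* moves forward with reward $1/2-\theta_j$.
- *Wait* has reward $1/2$. It moves forward with probability $1/\tau_j$ and stays otherwise.

Here $g^*=1/2$ and $h^*=0$, and the regret is the sum of the tolls $\theta_j$ that are paid.

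By (F2), with probability at least $1-8\sum_j\tau_j/n_0\ge1/2$, the following holds for every gate $j$ and every $N\ge n_0$: the success frequency in the first $N$ waits lies in $[1/(2\tau_j),2/\tau_j]$. We work on this event. The first $An_J$ laps then take at most

$$An_J\Big(S+2\sum_j\tau_j\Big)\le5SA4^Jn_0\le T'$$

steps.

**Step 2: the optimistic gain is large.** Fix $j$ and an episode starting during the first $An_j$ laps. We show that $\gamma_k\ge G_j$.

Define $v$ through its increments along the ring. It rises by $2G_j\tau_i$ across each gate $i<j$, and by $G_j+\theta_i$ across each gate $i\ge j$. The total rise is

$$U\le2G_j2^jm+JG_j+2\theta_j\le\frac{m\lambda}{2n_j}.$$

Let $v$ fall by $U/m$ across each plain state. Then $v$ is well defined and $sp(v)\le U\le c$. We check that $\widehat L_kv\ge v+\frac12+b(T')+G_j$ at each state.

- A plain state has an action with count at most $n_j$. By (4), its value of $\beta$ is at least $\lambda/n_j\ge U/m+G_j$.
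- At a gate $i\ge j$, paying gives the inequality.
- At a gate $i<j$, use waiting. If its count $N$ is at most $n_j$, then $\beta(N)\ge G_j$ and the drift of $v$ is non-negative. Otherwise the empirical drift is at least $2G_j\tau_i/(2\tau_i)=G_j$.
- At $\overline s$, we have $\beta(0)\ge G_j$.

Dominance proves the claim.

**Step 3: the agent pays.** Suppose that in such an episode, waiting is greedy at gate $j$ and has count $N\ge W_j\ge n_0$. Let $s$ be this gate and $s'$ its successor. Either $s$ maximizes $h_k$, or $h_k(s)+\gamma_k\ge\widetilde Q_k(s,\text{pay})\ge h_k(s')-\theta_j$. In both cases,

$$h_k(s')-h_k(s)\le\theta_j+\gamma_k.$$

Applying Prop. 1.1, (8) and (4) to the waiting action,

$$\gamma_k\le\beta(N)+\frac cN+\frac2{\tau_j}(\theta_j+\gamma_k)<\frac{G_j}4+\frac{G_j}4+\frac{\gamma_k}2.$$

This contradicts Step 2.

By the doubling rule, the agent therefore waits fewer than $2W_j$ times at gate $j$ during the first $An_j$ laps. At most $4W_j/\tau_j=An_j/2$ of these laps pass the gate by waiting. Gate $j$ thus collects at least

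$$\frac{An_j\theta_j}2=\frac{mA\lambda}{128}\ge\frac{SA\lambda}{256}.$$

Summing over the $J$ gates and multiplying by the probability $1/2$ proves the lemma. ∎

### D.3 Power laws (proof of Cor. 2)

Let $R:=\max\{\mathcal R(b,c),\Lambda\}$. By Thm. 2, $R=O(\mathcal R(b,c))$. Both claims are immediate if $R>\sqrt{cS}\,\Lambda$, so assume otherwise. Asm. 2 then gives $SR\le T^{19/20}$.

Lem. 3 gives $b(n_0)=\Omega(cR/T)$ for some $n_0\asymp(T/R)^2\ln S$. At $n:=\lceil T/(16SA)\rceil$ we have $b(T')\le b(n)/2$, so Lem. 4 gives $b(n)=O(R/T)$. Dividing these two bounds,

$$\frac{R^2}{S\ln S\cdot AT}\asymp\frac{n+1}{n_0+1}=\Omega(c^{1/\alpha}).$$

This is the first claim.

For $\alpha=1$, the same two bounds read $B=\Omega(cT\ln S/R)$ and $B=O(R/(SA))$. In particular, $B\ge\max\{c,T^{1/20}\}$. We now apply Lem. 5 with new parameters: $\lambda:=B/4$, $n_0$ the least even integer above $SB$, and $J:=\lfloor\min\{S,\ln T\}/100\rfloor$.

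The size conditions hold because $32\cdot2^J\le B$ and $SA4^Jn_0=O(4^JSR)=O(T^{0.97})$. The first inequality of (4) holds because $2^jn_0\le T'/5$. The second holds because its left side is at most $2B/W_j$ and $S\ge C_0$. Hence

$$R=\Omega(JSAB)=\Omega(Jc\,S\ln S\cdot AT/R),$$

which is the second claim. ∎

## E Results of probability theory

Let $Y_n$ be the partial sums of i.i.d. centered random variables with variance $v$.

**(F1)** [18] If the variables are bounded by $a$ in absolute value and $0<\eta\le1/a$, then for all $y>0$,

$$\mathbb P(\exists n:\ Y_n\ge\eta vn+y)\le e^{-\eta y}.$$

Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp(\eta Y_n-\eta^2vn)$ is a non-negative supermartingale.

**(F2)** [19] For all $\nu,t>0$,

$$\mathbb P(\exists n\ge\nu:\ |Y_n|\ge tn)\le\frac{2v}{\nu t^2}.$$

**(F3)** If $P'(E)\ge1/2$, then $P(E)\ge\frac14\exp(-2\,\mathrm{KL}(P'\|P))$. This follows from the data processing bound $\mathrm{KL}(P'\|P)\ge P'(E)\ln(1/P(E))-\ln2$.
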